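# Sharp Limits of Closed-Loop Minimum-Landing-Error Guidance Under Small Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**A minimum-landing-error descent typically ends at full thrust with empty tanks, so it has no reserve against unmodeled forces. This paper determines the cost of guaranteeing a soft landing nevertheless. The lander is a point of variable mass with exact navigation, free time of flight, nonconvex thrust bounds, and a glide-slope cone attached to its touchdown point. A disturbance force of magnitude at most $\varepsilon$ is measured as it acts but is not known in advance. It is first proven that, for all but countably many $\varepsilon$ up to the minimum thrust, the best worst-case landing error over all causal laws equals the value of one deterministic relaxed problem. Causal laws are then compared, disturbance by disturbance, with a planner that knows the future. If the undisturbed optimum is regular (in particular, it has isolated glide-slope contacts, a turning final burn, and quadratic growth of the cost), the least possible loss as $\varepsilon\to0$ has exact order $\varepsilon^{3/2}$, $\varepsilon^{5/4}$, or $\varepsilon$. For an unreachable target in general position, these orders correspond to no contact, one contact, and several contacts. For a target reachable with fuel to spare, the loss in fuel has order $\varepsilon^{3/2}$. Explicit laws attain these rates.**

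## Nomenclature

| Symbol | Meaning |
|---|---|
| $b$ | nominal acceleration at touchdown |
| $d,\ p$ | nominal thrust direction and primer vector |
| $E$ | cost in excess of the nominal cost |
| $h$ | function defining the glide slope |
| $k$ | steering index |
| $m,\ q,\ r$ | mass, landed position, and position |
| $S$ | switching function |
| $s$ | time to go |
| $T,\ \Gamma$ | thrust and its magnitude |
| $w,\ \varepsilon$ | disturbance force and its bound |
| $\alpha$ | mass flow per unit thrust |
| $\kappa$ | ratio of actual to nominal time of flight |
| $\rho_1,\ \rho_2$ | thrust bounds, $0<\rho_1<\rho_2$ |
| $c,\ C$ | positive constants independent of $\varepsilon$, $w$, and the guidance law |

## I. Introduction

A planetary lander can visit only the sites that its fuel and engine allow, and every reserve shrinks that set. Blackmore, Açıkmeşe, and Scharf [1], building on the lossless convexification of [2], showed how to use the whole capability of the vehicle. Their algorithm reaches the target with the least fuel when it can, and otherwise lands as near as it can. The resulting descent typically ends at full thrust, and in the second case with empty tanks, so an adverse gust in the last seconds cannot be countered. Some performance must therefore be given up for safety. The question is how much.

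The deterministic theory has since been extended to pointing and state constraints [3–5]. Work on disturbances has produced particular safe designs, including throttle margins derived from the closed-loop covariance [6], conservative robust controllable tubes [7], and in-flight retargeting [8]. Neighboring optimal guidance [9] corrects small errors at second-order cost, but its gains diverge at a constrained endpoint. Regret against a controller that knows the future has been minimized for discrete-time linear systems with quadratic cost [10], and also under polytopic constraints within the class of linear policies [11]. To our knowledge, the best performance of an arbitrary safe feedback law has not been determined for powered descent.

This paper determines it in two senses, for the model of [1] with a bounded force that is measured without delay.

The first is the worst case. Theorem 1 reduces the feedback problem to a deterministic problem with a derated engine, apart from countably many values of $\varepsilon$. It assumes only that $\varepsilon$ does not exceed the minimum thrust. Subtracting a disturbance set from a control set is classical in linear differential games [12]. Here the reduction is shown to be exact despite the mass dynamics, the nonconvex thrust set, and a state constraint that depends on the eventual landing site.

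The second, which is the main result, is regret. A worst-case design can lose accuracy of order $\varepsilon$ even in calm air. Theorem 2 shows when this loss is avoidable, for small $\varepsilon$ and a nominal descent that is regular in the sense of Definition 1. If the descent is nonplanar and clear of the glide slope, a single law lands safely under every disturbance and comes within $O(\varepsilon^{3/2})$ of a planner that knew that disturbance beforehand. No causal law has a better order. When the target is out of reach, in general position one glide-slope contact changes the exponent to $5/4$, and a second changes it to $1$. For nonplanar descents without contact toward an unreachable target, Theorem 3 gives the exact exponent for every number of in-flight updates.

The central difficulty is that a saturated engine can be turned but cannot push harder. Because the optimal thrust direction rotates, sideways corrections made at different times can add up to a correction along the thrust, provided the landing site or the burn time is allowed to move. This authority fades as a power of the time to go, and that power sets the exponent. Contacts matter because the cone of [1] is attached to the landed position, so each contact removes a direction in which the site can move freely.

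Section II reviews the deterministic problem, and Sec. III states the closed-loop problems. Section IV treats the worst case. Section V presents the algorithm and the regret theorems. Section VI gives examples and Sec. VII concludes.

## II. Review of Minimum-Landing-Error Guidance

Let $e_1$ point up, let $g=-g_0e_1$ with $g_0>0$, and put the target at the origin. Write $x_h$ for the horizontal part of $x$. For a glide-slope angle $0<\gamma<\pi/2$, the function
$$h(x)=e_1\cdot x-\|x_h\|\tan\gamma$$
is concave and positively homogeneous. The initial altitude and the dry mass are positive.

Given a force history $w$, a *$w$-flight* is a duration $t_f$ and a measurable thrust such that
$$\ddot r=g+(T+w)/m,\qquad \dot m=-\alpha\Gamma \tag{1}$$
$$\|T\|=\Gamma,\qquad \rho_1\le\Gamma\le\rho_2 \tag{2}$$
$$r(0)=r_0,\quad \dot r(0)=v_0,\quad m(0)=m_{\rm wet},\quad m(t_f)\ge m_{\rm dry} \tag{3}$$
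$$q\triangleq r(t_f),\qquad e_1\cdot q=0,\qquad \dot r(t_f)=0 \tag{4}$$
$$h(r(t)-q)\ge0\quad\forall\,t\in[0,t_f] \tag{5}$$
The flight is *relaxed* if the equality in Eq. (2) is replaced by $\|T\|\le\Gamma$. For bounded $w$, the durations of all flights lie in a compact subset of $(0,\infty)$.

*Problem 1 (prioritized guidance for a known force).* Among all $w$-flights, minimize $\|q\|$ and then maximize $m(t_f)$.

For $w=0$ this is the problem of [1]. We call its solution *nominal*, mark it with stars, and write $t^*$ for its duration. There are two regimes of interest.

- In *case L*, landing error is at stake: $q^*\ne0$ and $m^*(t^*)=m_{\rm dry}$.
- In *case F*, fuel is at stake: $q^*=0$ and $m^*(t^*)>m_{\rm dry}$.

The distance from the nominal flight to one of duration $\kappa t^*$ is measured by
$$\Delta=|\kappa-1|+\max_{0\le t\le t^*}|m(\kappa t)-m^*(t)|$$

*Definition 1.* A nominal flight in case L or F is *regular* if the following conditions hold.

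1) *Contacts.* The function $h(r^*-q^*)$ is positive on $[0,t^*)$ except at $j\ge0$ interior times $t_1<\dots<t_j$. At these times $r^*\ne q^*$, and $h(r^*-q^*)\ge c(t-t_i)^2$ nearby. Put $n_i=\nabla h(r^*(t_i)-q^*)$.

2) *Maximum principle.* There is a continuous, nowhere zero vector $p(t)$ that is affine between contacts. Its slope jumps by $\mu_in_i$ at $t_i$, where $\mu_i>0$ and $n_i\times p(t_i)\neq0$. There is also a scalar $\lambda(t)$ with $\lambda(t^*)>0$. With $d=p/\|p\|$ and $S=\|p\|/m^*-\alpha\lambda$, these satisfy
$$T^*=\Gamma^*d,\qquad \dot\lambda=\|p\|\Gamma^*/m^{*2},\qquad p\cdot g+S\Gamma^*=\dot p\cdot\dot r^* \tag{6}$$
The function $S$ has finitely many zeros, $\Gamma^*=\rho_2$ where $S>0$, and $\Gamma^*=\rho_1$ where $S<0$. The vector $\nu=\dot p(0)_h$ is nonzero. In case L, $\nu=q^*/\|q^*\|$. In case F, $\lambda(t^*)=1$.

3) *Touchdown.* The final acceleration $b=\ddot r^*(t^*-)$ has $h(b)>0$. The last piece of the primer, written $p=p_0+sp_1$ with $s=t^*-t$, has $p_0\times p_1\ne0$.

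4) *Quadratic growth.* Define
$$E=\begin{cases}\|q\|-\|q^*\|&\text{in case L}\\ m^*(t^*)-m(t_f)+\nu\cdot q+C_0\|q\|^2&\text{in case F}\end{cases}$$
For some $C_0\ge0$ and $t_a<t^*$, the bound $E\ge c\Delta^2$ holds for every relaxed $0$-flight, with Eq. (5) imposed only on $[0,\kappa t_a]$.

All four conditions concern the undisturbed problem. Condition 2 is a normal, strictly complementary form of the necessary conditions in [1,5], and condition 4 is a second-order sufficiency assumption. In case F, $E$ is the extra fuel of any flight that reaches the target.

Condition 3 gives $e_1\cdot p_0>0$, so $S(t^*)>0$ by Eq. (6). It also gives $\rho_2/m^*(t^*)>g_0$, and hence $p_0\cdot b>0$. After increasing $t_a$, we may assume that $t_a$ follows all contacts, that $s_a\triangleq t^*-t_a\le1$, and that
$$S\ge c,\qquad h(\ddot r^*)\ge c\qquad\text{on }[t_a,t^*] \tag{7}$$

## III. Closed-Loop Problem Statement

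Let $W_\varepsilon$ be the set of measurable forces with $\|w(t)\|\le\varepsilon$. A *causal law* assigns a duration and a thrust, taken to be zero after touchdown, to each $w\in W_\varepsilon$. Two forces that agree up to a time $t$ must produce thrusts that agree up to $t$. The law may thus use the present force, as an ideal accelerometer would allow. Our lower bounds also apply to laws with less information.

A law is *safe* if it produces a $w$-flight for every $w\in W_\varepsilon$. As in [1], the entire path must lie in the cone of the actual touchdown point.

*Problem 2 (worst-case landing error).* Find $V(\varepsilon)$, the infimum over safe laws of $\sup_{w\in W_\varepsilon}\|q\|$.

*Problem 3 (minimum regret).* Let $E^\circ(w)$ be the infimum of $E$ over all $w$-flights. Find
$$R(\varepsilon)=\inf_{\text{safe laws}}\ \sup_{w\in W_\varepsilon}\,[E-E^\circ(w)]$$
In case F, both the law and the flights defining $E^\circ$ must land at $q=0$.

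The benchmark $E^\circ(w)$ is the cost of solving Problem 1 with the true $w$ known at ignition.

## IV. Worst-Case Landing Error

*Problem 4 (relaxed problem with derated engine).* Minimize $\|q\|$ subject to Eqs. (3–5) and
$$\ddot r=g+F/m,\qquad\dot m=-\alpha\Gamma,\qquad \|F\|\le\Gamma-\eta,\qquad\rho_1\le\Gamma\le\rho_2$$

Let $D(\eta)$ be its value, which is infinite if the problem is infeasible. In the variables $u=F/m$, $\Gamma/m$, and $z=\ln m$ of [2], the new constraint is $\|u\|+\eta e^{-z}\le\Gamma/m$. Derating therefore adds no nonconvexity to the relaxed problem of [1].

**Theorem 1.** Let $0<\varepsilon\le\rho_1$. Regularity is not assumed.

a) If a safe law guarantees $\|q\|\le\bar D$ and $m(t_f)\ge\bar m$, then Problem 4 with $\eta=\varepsilon$ has a feasible point satisfying the same bounds.

b) Given a feasible point of Problem 4 with $\eta>\varepsilon$, some safe law reproduces its site, duration, and final mass for every $w\in W_\varepsilon$.

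Hence $D(\varepsilon)\le V(\varepsilon)\le\lim_{\eta\downarrow\varepsilon}D(\eta)$, and $V(\varepsilon)=D(\varepsilon)$ for all but countably many $\varepsilon\in(0,\rho_1]$.

*Proof:* For part a, we use an adversary of the type introduced by Blackwell [13]. Divide time into blocks of length $1/n$ and steps of length $n^{-4}$. Let $Z$ be the integral of $T+w$ since the start of the current block. During each step take $w=-\varepsilon Z/\|Z\|$, with $Z$ evaluated at the start of the step and $w=0$ if $Z=0$. Causality makes this recursion well defined.

We have $\|Z+z\|\le\|Z\|+Z\cdot z/\|Z\|+\|z\|^2/(2\|Z\|)$. A step that starts with $\|Z\|\ge n^{-2}$ therefore increases $\|Z\|$ by at most $\int(\Gamma-\varepsilon)\,dt+Cn^{-6}$. Sum from the last step of the block that starts with $\|Z\|<n^{-2}$. Since $\Gamma\ge\varepsilon$, the block ends with
$$\|Z\|\le\int_{\rm block}(\Gamma-\varepsilon)\,dt+Cn^{-2}$$
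For every interval $I\subset[0,t_f]$, it follows that
$$\Big\|\int_I(T+w)\,dt\Big\|\le\int_I(\Gamma-\varepsilon)\,dt+C/n$$
Along a subsequence, the durations converge and $(T+w,\Gamma)$ converges weak* to some $(F,\Gamma)$. Mass, velocity, and position then converge uniformly. The limit keeps the stated bounds and has $\|F\|\le\Gamma-\varepsilon$ almost everywhere.

For part b, note that $\|F-w\|\le\Gamma-(\eta-\varepsilon)$. The equation $\|F-w+\zeta e_1\|=\Gamma$ therefore has bounded roots $\zeta_+\ge\eta-\varepsilon$ and $\zeta_-\le\varepsilon-\eta$. Either thrust $T=F-w+\zeta_\pm e_1$ reproduces the planned mass and horizontal motion. The altitude offset $y$ obeys $\ddot y=\zeta_\pm/m$.

Let $s=t_f-t$. Apply $\zeta_+$ for a short time $\omega$, and then $\zeta_-$ until $\dot y=-4y/s$. This happens at a time $O(\omega)$, with $0<y=O(\omega^2)$. From then on, use $\zeta_+$ until $\dot y=-3y/s$, then $\zeta_-$ until $\dot y=-4y/s$, and repeat.

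Between these two edges, $y/s^4$ is nondecreasing and $y/s^3$ is nonincreasing. Thus $y>0$ and $y/s^2=O(\omega^2)$. The derivatives of $\dot y+3y/s$ and $\dot y+4y/s$ equal $\ddot y+O(\omega^2)$, so for small $\omega$ the state stays between the edges. Switches can accumulate only at $t_f$, where $y$ and $\dot y$ tend to zero. Since $y\ge0$, Eq. (5) holds.

The last assertion follows because $D$ is nondecreasing. □

The law in part b switches rapidly and lands at the same site whatever happens. The next section shows how much is gained by letting the site move.

## V. Minimum-Regret Guidance Algorithm

Throughout this section the nominal flight is regular. Let $N=\operatorname{span}\{e_1,n_1,\dots,n_j\}$. The *steering index* is $k=1$ in case F. In case L it is
$$k=\begin{cases}1&\text{if }p_1\notin N+\mathbb Rp_0\\ 2&\text{if }p_1\in N+\mathbb Rp_0\text{ and }p_1\notin N\\ \infty&\text{if }p_1\in N\end{cases}$$

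### A. Algorithm Description

Let $k<\infty$. As we will show, absorbing the disturbance by steering until the time to go is $\tau$ costs order $\varepsilon^2\tau^{1-2k}$. Keeping a throttle margin for the remaining time costs order $\varepsilon\tau$. The algorithm changes from the first method to the second when these costs balance.

Let $\Pi$ be the space of affine functions $\pi=\pi_0+s\pi_1$ with $\pi_1\in N$ in case L, and with $\pi_0\cdot b=0$ in case F. With $\delta r=r-r^*$, define the *predicted miss*
$$M_t(\pi)=\pi\cdot\delta\dot r+\pi_1\cdot\delta r,\qquad\text{so that}\qquad \dot M_t(\pi)=\pi\cdot\delta\ddot r \tag{8}$$
In case L, $M_{t^*}$ vanishes on $\Pi$ exactly when $\dot r(t^*)=0$ and $\delta r(t^*)\perp N$. In case F, it vanishes exactly when $r(t^*)=0$ and $\dot r(t^*)$ is parallel to $b$.

To *cancel* a linear functional $M$ at scale $\tau$ means to find the acceleration $\theta\perp d$ of least $L^2$ norm that is supported on $\tau/2\le s\le\tau$ and satisfies $\int\pi\cdot\theta\,ds=-M(\pi)$ for all $\pi\in\Pi$. This requires solving a linear system of order at most five.

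Put $a=\rho_2/m^*$, $\chi=4/m_{\rm dry}$, and $\tau_n=2^{-n}s_a$. Fix a large constant $A$, and let $\tau$ be the member of this sequence in $[A\varepsilon^{1/(2k)},2A\varepsilon^{1/(2k)})$. Geometrically spaced corrections go back to midcourse guidance [14].

**Algorithm 1** Steering with a late throttle margin

1) Use the nominal throttle until $t_a$. Use the nominal direction too, except on a short fixed interval ending at each $t_i$. There, turn the thrust so that $n_i\cdot\delta\ddot r$ equals the constant that gives $n_i\cdot\delta r(t_i)=\varepsilon^{7/4}$.

2) At each time to go $\tau_n>\tau$, let $\theta$ cancel $M_t$ at scale $\tau_n$. Until the next update, apply $T=m^*\big(\sqrt{a^2-\|\theta\|^2}\,d+\theta\big)$.

3) At time to go $\tau$, let $\theta$ cancel $M_t(\pi)-\chi\varepsilon\int_0^\tau\pi\cdot d\,ds$ at scale $\tau$. Apply $T=m[(a-\chi\varepsilon)d+\theta]-w$ until $t^*$.

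4) In case F, step 3 would end with velocity $-\sigma b$, where $\sigma$ is known at time to go $\tau$. End the burn at $t^*+\sigma$ instead, extending $p$ and $m^*$ affinely if needed. Add to $\theta$ the affine function on $\tau/2\le s\le\tau$ that removes the position and velocity that would remain at $t^*+\sigma$.

### B. Analytic Results

Four lemmas precede the main theorem. For a flight of duration $\kappa t^*$, evaluate its variables at $\kappa t$ and nominal variables at $t$, and define
$$\xi_i=n_i\cdot(r(\kappa t_i)-q),\qquad G_1=\kappa^2\!\int_0^{t^*}\!\frac{\|p\|}{m}(\Gamma-d\cdot T)\,dt,\qquad G_2=\kappa^2\!\int_0^{t^*}\!|S|\,|\Gamma-\Gamma^*|\,dt$$
Let $G_3=\lambda(t^*)(m(t_f)-m_{\rm dry})$ in case L and $G_3=0$ in case F. Put
$$G=\sum_i\mu_i\xi_i+G_1+G_2+G_3,\qquad L(w)=-\int_0^{t^*}\frac{p(t)\cdot w(t)}{m^*(t)}\,dt$$
Every term of $G$ is nonnegative, because $n_i\cdot x\ge h(x)$. By Eq. (2), $G_1$ is comparable to $\int\|T/\Gamma-d\|^2dt$.

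We will check the glide slope with the following estimate. Suppose a path $x$ and its derivative are within a small $\omega$ of $r^*-q^*$ and $\dot r^*$ on $[0,t_a]$. Then $h(x)>0$ away from the contacts, and Taylor expansion near $t_i$ gives
$$h(x(t))\ge c(t-t_i)^2+n_i\cdot x(t_i)-C\omega|t-t_i|-C\omega^2\ \ge\ n_i\cdot x(t_i)-C'\omega^2 \tag{9}$$

**Lemma 1.** Let $\varepsilon\le1$ and $w\in W_\varepsilon$. Every $w$-flight, with Eq. (5) required only until $\kappa t_a$, satisfies
$$-C(\Delta^2+\varepsilon\Delta)\le E-L(w)-G\le C(\Delta^2+\varepsilon\Delta+\|q-q^*\|^2)$$

**Lemma 2.** For small $\varepsilon$ and $w\in W_\varepsilon$, every $w$-flight satisfies
$$E\ge L(w)+c(\Delta^2+G)-C\varepsilon^2 \tag{10}$$
Moreover, $|E^\circ(w)-L(w)|\le C\varepsilon^2$. In case L, the bound $E\le L(w)+C\varepsilon^2$ is met by a $w$-flight with the nominal duration and throttle whose thrust direction is within $C\varepsilon$ of $d$.

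*Proof:* Both lemmas are proven in the Appendix. □

The next lemma measures the authority of a saturated engine. Write $|\pi|_\tau=\|\pi_0\|+\tau\|\pi_1\|$.

**Lemma 3.** Let $k<\infty$ and $0<\tau\le s_a$. If $|M(\pi)|\le\bar M|\pi|_\tau$ on $\Pi$, then $M$ can be canceled at scale $\tau$ with
$$\|\theta\|_\infty\le C\bar M\tau^{-k-1}$$
In case L with no contact and $e_1,p_0,p_1$ independent, it is enough that $|M(\pi)|\le\bar M|\pi|_1$.

*Proof:* Write $\pi\times p=c_0+sc_1+s^2c_2$ and $Q=\|c_0\|+\tau\|c_1\|+\tau^2\|c_2\|$. Let $\pi_\perp$ be the part of $\pi$ normal to $d$. By equivalence of norms on quadratic polynomials, $Q$ is comparable, uniformly in $\tau$, to both the maximum and the root mean square of $\|\pi_\perp\|$ on $[\tau/2,\tau]$. We claim that
$$|\pi|_\tau\le C\tau^{-k}Q\qquad\forall\,\pi\in\Pi \tag{11}$$

Since $p_0\times p_1\ne0$, the three coefficients vanish only when $\pi$ is a constant multiple of $p$. But $p\notin\Pi$. Hence $|\pi|_1\le C(\|c_0\|+\|c_1\|+\|c_2\|)$, which proves the claim for $k=2$.

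For $k=1$, suppose $c_0=c_1=0$. Then $\pi_0=xp_0$ and $\pi_1-xp_1\in\mathbb Rp_0$ for some scalar $x$. In case L the definition of $k$ forces $x=0$, and in case F the inequality $p_0\cdot b>0$ does. Thus $\|\pi_0\|\le C(\|c_0\|+\|c_1\|)$ on $\Pi$. Together with the previous bound on $\pi_1$, this proves Eq. (11). Under the additional hypothesis, $c_0=c_1=0$ also forces $\pi_1\in\mathbb Re_1\cap\mathbb Rp_0=\{0\}$, so $|\pi|_1\le CQ/\tau$.

By Eq. (11), the form $\int_{\tau/2}^\tau\|\pi_\perp\|^2ds$ is positive definite on $\Pi$. The least-norm solution therefore exists and equals $\pi_\perp$ for some $\pi\in\Pi$. For this $\pi$,
$$c\tau Q^2\le\int\|\theta\|^2ds=|M(\pi)|\le C\bar M\tau^{-k}Q$$
which gives the result. □

The converse comes from comparing two flights that a causal law cannot tell apart until late.

**Lemma 4.** There is an $\bar s>0$ with the following property for small $\varepsilon$. Take any law admissible in Problem 3, and let $\varrho$ be its regret plus $\varepsilon^2$. Let $0\le\tau\le\tau'\le\bar s$, with $\tau=\tau'>0$ in case F. Let $X$ be its flight for $w=0$, with duration $t_X$. Let $Y$ be its flight for the force that is zero before $t_X-\tau'$ and $-\varepsilon d(t^*)$ afterward. If their thrusts agree until $t_X-\tau$, then
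$$\varepsilon\tau'\le C\big(\varrho+\tau^{k+1/2}\sqrt\varrho\big) \tag{12}$$
In case L, the second term is absent if $k=\infty$ or if $q_X=q_Y$.

*Proof:* We may assume that $\varrho$ is small and that $\varrho\le\tau'$, since otherwise the claim is trivial. By Lemma 2, both flights have $|E-L|\le C\varrho$ and $\Delta^2+G\le C\varrho$.

Take $\bar s\le s_a/2$. In this proof, put $s=t_X-t$ and $\bar d(t)=d(t^*-s)$. The bound on $G_2$, with Eq. (7), gives $\int(\rho_2-\Gamma)\,dt\le C\varrho$ for each flight after $t_X-\tau$. Since $d$ is Lipschitz, $\|\bar d(t)-d(t/\kappa)\|\le C\sqrt\varrho$. On the interval from $t_X-\tau$ to $\min(t_X,t_Y)$ we therefore have
$$\int\Big|\frac{\Gamma_Y}{m_Y}-\frac{\Gamma_X}{m_X}\Big|dt\le C\varrho,\qquad \int\|T/\Gamma-\bar d\|^2dt\le C\varrho\quad\text{for both flights} \tag{13}$$

The masses agree at $t_X-\tau$. In case L, both final masses are within $C\varrho$ of $m_{\rm dry}$, so $|t_Y-t_X|\le C\varrho$. The paths coincide around the contacts, and $0\le\xi_i\le C\varrho$ for both. Hence
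$$|n_i\cdot(q_Y-q_X)|\le C\varrho \tag{14}$$
In case F, the final masses differ by at most $|L(w_Y)|+C\varrho$, so $|t_Y-t_X|\le C(\varepsilon\tau+\varrho)$.

Choose a test function as follows.

| Situation | Test function $\pi$ | $\lVert\pi\times\bar d\rVert$ for $0\le s\le\tau$ |
|---|---|---|
| L, $k=1$ | $p_0$ | $O(\tau)$ |
| L, $k=2$ | $p_0+s\pi_1$, with $\pi_1\in N\cap(p_1+\mathbb Rp_0)$ | $O(\tau^2)$ |
| L, $k=\infty$ or $q_X=q_Y$ | $p_0+sp_1$ | $0$ |
| F | $sp_0/\tau$ | $O(\tau)$ |

Integration by parts from the common state at $t_X-\tau'$ gives
$$\int_{t_X-\tau'}^{t_Y}\pi\cdot\ddot r_Y\,dt-\int_{t_X-\tau'}^{t_X}\pi\cdot\ddot r_X\,dt=\pi_1\cdot(q_Y-q_X)=O(\varrho)$$
The last equality holds because either the sites agree, or $\pi_1\in N$ and Eq. (14) applies.

The interval between $t_X$ and $t_Y$ contributes $O(\varrho)$. In case F this follows from $(t_Y-t_X)^2/\tau\le C\varrho$. On the common interval, gravity cancels. For small $\bar s$, the disturbance contributes at least $c\varepsilon\tau'-C\varrho$ in magnitude.

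The thrust terms cancel before $t_X-\tau$. Afterward, use Eq. (13), the Cauchy–Schwarz inequality, and the bound
$$|\pi\cdot(u-\bar d)|\le\|\pi\times\bar d\|\,\|u-\bar d\|+\tfrac12\|\pi\|\,\|u-\bar d\|^2$$
for unit vectors $u$. The thrust terms differ by at most $C\varrho+C\sqrt{\tau\varrho}\,\max\|\pi\times\bar d\|$. The table now gives Eq. (12). □

**Theorem 2.** Suppose the nominal flight is regular. Let $\beta=1+1/(2k)$, with $\beta=1$ when $k=\infty$. For all sufficiently small $\varepsilon$,
$$c\,\varepsilon^\beta\le R(\varepsilon)\le C\,\varepsilon^\beta$$
If $k<\infty$, Algorithm 1 is safe and attains the upper bound. In case L, every safe law whose landing site does not depend on $w$ has regret at least $c\varepsilon$.

*Proof:* *Lower bounds.* Apply Lemma 4 with $\tau'=\tau$, so that its hypothesis follows from causality. If $k<\infty$, take $\tau=\varepsilon^{1/(2k)}$. Then $\varepsilon\tau\le C(\varrho+\sqrt{\varepsilon\tau\varrho})$, so $\varrho\ge c\varepsilon^\beta$. If $k=\infty$, or if the site is fixed in case L, take $\tau=\bar s$ to get $\varrho\ge c\varepsilon$. The term $\varepsilon^2$ in $\varrho$ is negligible.

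*Upper bound of order $\varepsilon$ in case L.* Take the flight of Lemma 2 for the force $-3\varepsilon d$. Its net force $F=T-3\varepsilon d$ has $\|F\|\le\Gamma-2\varepsilon$. Theorem 1b gives a safe law with a fixed site and $E\le C\varepsilon$. Since $E^\circ\ge-C\varepsilon$, this settles $k=\infty$. It remains to analyze Algorithm 1.

*Size of the corrections.* Step 1 needs a turn of only $O(\varepsilon)$, because $n_i\times d(t_i)\ne0$. Thus $\delta r$ and $\delta\dot r$ are $O(\varepsilon)$ on $[0,t_a]$. We claim that at every update, including the last,
$$|M_t(\pi)|\le C\varepsilon\tau_n|\pi|_{\tau_n},\qquad \|\theta_n\|_\infty\le C\varepsilon\tau_n^{-k}\le CA^{-k}\sqrt\varepsilon \tag{15}$$
with $C$ independent of $n$ and $A$.

The first bound holds at $t_a$, and it implies the second by Lemma 3. The extra functional in step 3 obeys the same bound as $M_t$. For large $A$ we get $\|\theta_n\|^2\le\varepsilon$, so $\delta\ddot r=\theta_n+O(\varepsilon)$ in step 2. By Eq. (8), $\theta_n$ removes the old miss, and the new miss comes only from the $O(\varepsilon)$ term. This proves the claim by induction.

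In case F, Eq. (8) with $\pi=p$ gives $M_{t^*}(p)=O(\varepsilon)$, because $\theta_n\perp p$. Since $M_{t^*}(p)=-\sigma\,p_0\cdot b$, we have $|\sigma|\le C\varepsilon$. The position and velocity remaining at $t^*+\sigma$ are then $O(\varepsilon^2)$. The addition in step 4 has size at most $C\varepsilon^2/\tau^2\le C\varepsilon/A^2$.

*Thrust and fuel.* Before step 3 the throttle is nominal. For large $A$, the vector multiplying $m$ in step 3 has norm between $a-C\varepsilon$ and $a-3\varepsilon/m_{\rm dry}$. Hence $|\Gamma-\rho_2|\le C(\varepsilon+|m-m^*|)$, and Gronwall's inequality gives $|m-m^*|\le C\varepsilon\tau$. Therefore
$$\rho_1<\rho_2-C\varepsilon\le\Gamma\le\rho_2-2\varepsilon+C\varepsilon\tau<\rho_2$$
It follows that $m\ge m^*$, so the fuel suffices. Equation (4) holds by construction.

*Glide slope.* By Eq. (15),
$$\|q-q^*\|\le C\varepsilon+\sum_n\tau_n^2\|\theta_n\|_\infty\le C\varepsilon\ln(1/\varepsilon)$$
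Since $q-q^*\perp N$, we have $n_i\cdot(r(t_i)-q)=\varepsilon^{7/4}$. Equation (9) then gives Eq. (5) on $[0,t_a]$. After $t_a$, Eqs. (7) and (15) place $\ddot r$ in the convex cone $\{h\ge0\}$. So $r(t)-q=\int_t^{t_f}(t'-t)\ddot r(t')\,dt'$ lies in that cone too.

*Cost.* We have $\Delta=O(\varepsilon)$. In case F, the time scaling in the definition of $G$ shifts times by $O(\varepsilon)$. This adds $O(\varepsilon)$ to the pointing error. It adds only $O(\varepsilon^2)$ to $G_2$ and $\xi_i$, because $S$ vanishes at the finitely many switches and $n_i\cdot\dot r^*(t_i)=0$. In both cases, Lemmas 1 and 2 give
$$E-E^\circ(w)\le C\Big(\varepsilon^{7/4}+\varepsilon\tau+\sum_n\tau_n\|\theta_n\|_\infty^2\Big) \tag{16}$$
The sum is at most $C\varepsilon^2\tau^{1-2k}$, so the right side is $O(\varepsilon^\beta)$. □

**Corollary 1.** For a regular nominal flight in case L, the following hold.

a) If there is no contact and the horizontal parts of $r_0$ and $v_0$ are independent, then $\beta=3/2$.

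b) If there is one contact and neither $p_0$ nor $p_1$ lies in the vertical plane $N$, then $\beta=5/4$.

c) If two contacts have independent horizontal offsets from $q^*$, then $\beta=1$.

*Proof:* In part a, suppose $e_1,p_0,p_1$ were dependent. Then all nominal accelerations would lie in the plane spanned by $e_1$ and $\nu$. That plane contains $q^*$, so it would contain $r_0$ and $v_0$, a contradiction. Thus $k=1$. In part b, $N+\mathbb Rp_0=\mathbb R^3$ and $p_1\notin N$. In part c, $N=\mathbb R^3$. □

*Remark 1.* A law that keeps a throttle margin proportional to $\varepsilon$ throughout its calm-air flight has $G_2\ge c\varepsilon$. By Eq. (10), its regret is at least $c\varepsilon$. Algorithm 1 keeps a margin only for a final interval of length $O(\varepsilon^{1/(2k)})$.

*Remark 2.* The upper bound holds for each $w$ separately. For any probability distribution on $W_\varepsilon$, the mean and every quantile of the cost are therefore within $C\varepsilon^\beta$ of the best that a safe law can achieve.

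### C. Number of In-Flight Updates

A safe law is a *$K$-update law* if there are fixed times $0=u_0\le u_1\le\dots\le u_K$ with two properties. The thrust on $[u_{n-1},u_n)$ is determined by $w$ on $[0,u_{n-1}]$, and the landing site is determined by $w$ on $[0,u_K]$. Any tracking feedback is allowed after $u_K$.

**Theorem 3.** Under the hypotheses of Corollary 1a and for fixed $K\ge0$, the least regret of a $K$-update law has exact order $\varepsilon^{\beta_K}$ as $\varepsilon\to0$, where
$$\beta_K=\frac{3-2(2/3)^K}{2-(2/3)^K}=1,\ \frac54,\ \frac{19}{14},\ \dots$$
Regret $O(\varepsilon^{3/2})$ is attained with $O(\ln\ln(1/\varepsilon))$ updates.

*Proof:* The case $K=0$ is contained in the proof of Theorem 2, so let $K\ge1$.

For the lower bound, let $\tau_n$ be $t_X-u_n$ clipped to $[0,\bar s]$. Lemma 4 gives
$$\varepsilon\tau_{n-1}\le C(\varrho+\tau_n^{3/2}\sqrt\varrho),\qquad\varepsilon\tau_K\le C\varrho$$
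Put $y_n=\max(\tau_n,\varrho/\varepsilon)\,\varrho/\varepsilon^2$. Theorem 2 gives $y_n\ge c$, and hence $y_{n-1}\le Cy_n^{3/2}$. Also $y_0\ge c\varrho/\varepsilon^2$ and $y_K\le C\varrho^2/\varepsilon^3$. Iteration yields $(\varrho/\varepsilon^2)^{(2/3)^K}\le C\varrho^2/\varepsilon^3$, which is $\varrho\ge c\varepsilon^{\beta_K}$.

For the upper bound, fly the nominal thrust until time to go $\tau_1\le s_a$. Then run steps 2 and 3 of Algorithm 1 at times to go $\tau_1,\dots,\tau_K=\tau$, where $\tau_{n+1}\le\tau_n/2$. Take any $\tau_0\ge s_a$. As long as $\|\theta_{n-1}\|^2\le\varepsilon$, the miss at update $n$ is at most $C\varepsilon\tau_{n-1}|\pi|_1$. The last part of Lemma 3 gives
$$\|\theta_n\|_\infty\le C\varepsilon\tau_{n-1}/\tau_n^2$$
and hence $\|q-q^*\|\le C\varepsilon$. The safety proof and Eq. (16) remain valid whenever these bounds give $\|\theta_n\|^2\le C\varepsilon/A^2$.

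Define $x_0=1$ and $x_n^3=\varepsilon^{2-\beta_K}x_{n-1}^2$, and take $\tau_n=Ax_n$. Then $x_n/x_{n-1}\to0$ as $\varepsilon\to0$, and $x_K=\varepsilon^{\beta_K-1}$. Also
$$\|\theta_n\|^2\le C\varepsilon^{\beta_K}/(A^2x_n)\le C\varepsilon/A^2$$
Equation (16) gives regret $O(\varepsilon^{\beta_K})$.

For the last claim, take $\tau_n=A\sqrt\varepsilon\,x_n$ with $x_K=1$ and $x_{n-1}=2x_n^{5/4}$. Choose the least $K$ for which $\tau_0\ge s_a$, so that $K=O(\ln\ln(1/\varepsilon))$. Again $\|\theta_n\|^2\le C\varepsilon/A^2$. The sum in Eq. (16) is at most $C\varepsilon^{3/2}\sum x_n^{-1/2}=O(\varepsilon^{3/2})$. □

Doubly exponential schedules of this kind have been used for infrequent re-solving in revenue management [15].

## VI. Examples

We now construct regular flights that realize all three exponents. Scaling time by $\varsigma$ and length by $\varsigma^2$ multiplies $\alpha$ by $\varsigma$. A small $\alpha$ thus describes a short descent with a small fuel load.

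Choose units with $g_0=1$ and $m^*(t^*)=1$. On the last piece take
$$p=(4/5,\ x_1-s,\ \psi)$$
where $\psi$ is small and $x_1>0$ is fixed by $\|p_0\|=1+4/(5\rho_2)$. Integrate the dynamics backward from touchdown, together with $\dot S=(d\cdot\dot p)/m^*$ and $S(t^*)=4/(5\rho_2)$, selecting the throttle by the sign of $S$. Equation (6) holds at $t^*$ and is preserved by the motion, and $\alpha\lambda(t^*)=1$.

For case L, take $m_{\rm dry}=1$ and place $q^*$ along $\nu$. For case F, take $m_{\rm dry}=1-\alpha$ and $q^*=0$. The multipliers can be rescaled afterward to meet the normalization in Definition 1.

As $\alpha\to0$, $S$ tends to $\|p\|-1$. Its zeros are simple, and $S\Gamma^*<4/5$ for $0<s<2x_1$. In the examples below, it follows that
$$B\triangleq-\int_0^{t^*}(p\cdot g+S\Gamma^*)\,dt\ge c,\qquad G_2\ge c\|\Gamma-\Gamma^*\|_{L^1}^2$$
uniformly for small $\alpha$.

To verify quadratic growth, let $f(t)=\int_0^t(\kappa\Gamma-\Gamma^*)\,dt'$, so that the mass deviation is $-\alpha f$. The remainder in Eq. (A3) of the Appendix is at most $C\alpha\|f\|_\infty^2$. For small $\alpha$, that identity gives
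$$\nu\cdot(q-q^*)-\kappa\lambda(t^*)[m(t_f)-m^*(t^*)]\ge c\big(\|f\|_\infty^2+(\kappa-1)^2\big)$$
for all the flights in condition 4. In case L the bracket is nonnegative, and condition 4 follows. In case F, divide by $\kappa$ and absorb $(1/\kappa-1)\,\nu\cdot q$ by Young's inequality with a large $C_0$.

### A. No Contact

Keep only a short part of the final burn, and take any $\rho_2$ and $\gamma$ for which $h(b)>0$. The engine, dry mass, and gravity of [1] give $\rho_2\approx2.37$ and a final slope of about $0.22$, so its $4^\circ$ glide slope qualifies. In case L, $\beta=3/2$ if $\psi\ne0$, and $\beta=5/4$ if $\psi=0$.

### B. One Contact

Take $\rho_2$ large, $\rho_1$ small, and first $\psi=0$. Follow the motion backward in altitude and range. In the limit, it has three parts.

1) The final burn is an impulse of size $4/3$ and gives the velocity $(16/15,\,4/5)$.

2) A coast of duration $6/5$ leads to the position $(14/25,\,24/25)$ and the velocity $(-2/15,\,4/5)$.

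3) The next burn, if continued to $s=2x_1$, changes the velocity to $(14/15,\,0)$.

The ratio of altitude to range falls from $4/3$ to $7/12$ and has a nondegenerate minimum inside the third part. This persists near the limit and for small $\alpha$ and $\psi$.

Choose $\tan\gamma$ equal to this minimum, insert a small multiplier $\mu_1>0$ there, and start the flight shortly before the contact. The normal $n_1\approx(1,-7/12)$ is not parallel to $d\approx(4/5,-3/5)$, so the flight is regular.

Consider case L. If $\psi=0$, then $p_1\in N$ and $\beta=1$. If $\psi\ne0$, the horizontal offset of the contact is a positively weighted integral of the vectors $(x_1-s,\psi)$ over $s>0$. It is parallel to neither $(x_1,\psi)$ nor $(1,0)$, so Corollary 1b gives $\beta=5/4$.

## VII. Conclusions

For disturbances no larger than the minimum thrust, the worst-case landing error is the value of one derated relaxed problem, apart from countably many disturbance levels. Near a regular descent with finite steering index, guaranteed safety costs nothing to first order in comparison with perfect foresight. The remaining loss has exact order $\varepsilon^{3/2}$ or $\varepsilon^{5/4}$, and steering with a late throttle margin attains it. When the target is out of reach and glide-slope contacts pin down the site, a first-order loss is unavoidable.

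The regret results are asymptotic, and their constants have not been evaluated. Regularity was verified for the examples of Sec. VI but not for the numerical cases of [1]. Theorems 2 and 3 do not cover arcs along the glide slope. Navigation error, sensing delay, and attitude dynamics lie outside the model.

## Appendix: Perturbation of the Open-Loop Problem

*Proof of Lemma 1:* Evaluate the flight and its force at $\kappa t$, and integrate over $0\le t\le t^*$. The identities below also hold for relaxed flights. Two integrations by parts give
$$\kappa^2\!\int p\cdot\Big(g+\frac{T+w}m\Big)dt=-\kappa\,p(0)\cdot v_0+\dot p(0)\cdot(r_0-q)+\sum_i\mu_i\xi_i \tag{A1}$$
Put $B=\dot p(0)\cdot(r_0-q^*)$, $P=\int p\cdot g\,dt$, and $I=\int\|p\|\Gamma^*/m^*\,dt$. For the nominal flight, Eq. (A1) reads $P+I+p(0)\cdot v_0=B$. Integrating the last part of Eq. (6) gives $P+\int S\Gamma^*dt=-B$.

Let $\delta m=m-m^*$. We have $\kappa\Gamma/m=-\alpha^{-1}\frac{d}{dt}\ln m$ and $\ln m=\ln m^*+\delta m/m^*+O(\delta m^2)$. Integrate by parts, using the equation for $\dot\lambda$ in the linear term and the Lipschitz continuity of $\|p\|$ in the remainder. The result is
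$$\kappa\!\int\frac{\|p\|\Gamma}m\,dt=I-\lambda(t^*)\delta m(t^*)+\int S(\kappa\Gamma-\Gamma^*)\,dt+\Omega,\qquad|\Omega|\le\frac C\alpha\|\delta m\|_\infty^2 \tag{A2}$$
where $C$ depends only on $p$ and a lower bound for the mass.

Substitute Eq. (A2) into Eq. (A1), and use $S(\Gamma-\Gamma^*)=-|S||\Gamma-\Gamma^*|$. The constant terms sum to
$$B-\kappa(B-P)-\kappa^2P+\kappa(\kappa-1)(B+P)=(\kappa-1)^2B$$
Therefore
$$\nu\cdot(q-q^*)-\kappa\lambda(t^*)\delta m(t^*)=\sum_i\mu_i\xi_i+G_1+G_2+(\kappa-1)^2B-\kappa\Omega-\kappa^2\!\int\frac{p\cdot w}m\,dt \tag{A3}$$

Change back to real time in the last term. Since $p/m^*$ is Lipschitz, that term, with its sign, equals $L(w)+O(\varepsilon\Delta)$. Replacing $\kappa$ by one on the left changes it by $O(\Delta^2)$. Finally, the part of $E$ that depends on $q$ lies between $\nu\cdot(q-q^*)$ and $\nu\cdot(q-q^*)+C\|q-q^*\|^2$. □

*Proof of Lemma 2:* *Surjectivity.* Consider the thrust directions $(d+\theta)/\|d+\theta\|$ with $\theta\perp d$ Lipschitz, and the outputs
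$$\big(\dot r(t_f),\ e_1\cdot r(t_f),\ \xi_1,\dots,\xi_j\big)$$
At the nominal flight, their derivative with respect to $\theta$ is onto. To see this, represent a linear combination of the outputs as $\int\pi\cdot\delta\ddot r\,dt$. The kernel $\pi$ is continuous and piecewise affine, its slope jumps along $n_i$ at $t_i$, and $\dot\pi(0)$ is vertical.

If the combination annihilates every $\theta$, then $\pi\times p=0$. On the last piece, condition 3 gives $\pi=xp$ for a constant $x$. On the preceding piece, $\pi-xp$ is a multiple of $(t-t_j)n_j$, so it vanishes because $n_j\times p(t_j)\ne0$. By induction, $\pi=xp$ throughout. Then $x\nu=\dot\pi(0)_h=0$, so $\pi=0$ and the combination is trivial. Fix a finite-dimensional space of functions $\theta$ on which the derivative is bijective.

*A comparison flight.* Let $X$ be a $w$-flight, let $A\ge1$, and suppose that $\omega=\Delta+A\varepsilon$ is small. We construct a flight $Z$ with the duration and throttle of $X$, the force $-Aw$, and a thrust direction of the form above.

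By integration by parts, the integral of a Lipschitz function against $\kappa\Gamma/m$ differs from its nominal value by $O(\Delta)$. At $\theta=0$, the outputs and their derivative are therefore within $O(\omega)$ of nominal. Their second derivatives are uniformly bounded.

The inverse function theorem gives $\theta=O(\omega)$ such that Eq. (4) holds and every $\xi_i$ equals $C_1\omega^2$. The bound on $\theta$ is independent of $C_1$ when $C_1\omega\le1$. For large $C_1$, Eq. (9) gives the glide slope until $\kappa t_a$. The terms $G_2$ and $G_3$ are the same for $Z$ and $X$, so two uses of Lemma 1 yield
$$E(Z)\le-AL(w)+G(X)+C\omega^2\le E(X)-(A+1)L(w)+C\omega^2$$
with $C$ independent of $A$.

*Growth.* The average $(AX+Z)/(A+1)$ has the same duration and mass history as $X$, and the forces cancel in it. It is thus a relaxed $0$-flight of the kind in condition 4. Since $E$ is convex in $q$,
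$$c\Delta^2\le E(X)-L(w)+\frac{C(\Delta+A\varepsilon)^2}{A+1}$$
Fixing $A$ large gives $E(X)-L(w)\ge c\Delta^2/2-C\varepsilon^2$. Together with the lower bound in Lemma 1, this proves Eq. (10) when $\Delta$ is below a fixed $\Delta_0$.

For $\Delta\ge\Delta_0$, weak* limits of $w$-flights as $\varepsilon\to0$ are relaxed $0$-flights, and $E$ and $\Delta$ pass to the limit. Condition 4 then keeps $E$ above a positive constant for small $\varepsilon$. Since $\Delta$ and $G$ are bounded, Eq. (10) follows here too. In particular, $E^\circ\ge L-C\varepsilon^2$.

*Upper bound on $E^\circ$.* In case L, repeat the construction of $Z$ with the nominal duration and throttle and the force $w$. Its acceleration is within $O(\varepsilon)$ of nominal, so Eq. (7) gives the glide slope after $t_a$ as well. Lemma 1 gives $E\le L(w)+C\varepsilon^2$.

In case F, work in real time, add the horizontal final position to the outputs, and add an extension $\sigma$ of the last burn to the unknowns. An annihilating kernel is again $xp$. It must now also satisfy $xp_0\cdot b=0$, so it vanishes. The force contributes a term whose size and Lipschitz constant in $\sigma$ are $O(\varepsilon)$, so the contraction proof of the inverse function theorem still applies.

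This gives a $w$-flight to $q=0$ with $\theta,\sigma=O(\varepsilon)$ and contact clearances $C_1\varepsilon^2$. For it, $\Delta=O(\varepsilon)$ and $G_1=O(\varepsilon^2)$. Also $G_2$ and $\xi_i$ are $O(\varepsilon^2)$, because $S$ vanishes at the switches and $n_i\cdot\dot r^*(t_i)=0$. Lemma 1 completes the proof. □
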